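\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\begin{document}

\title{Generic Closed-Loop Interval Excitation in Analytic Systems With Stagewise or Matched Uncertainties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Composite and concurrent learning replace persistent excitation by interval excitation (IE). Since IE is a property of the unknown closed-loop trajectory, it is normally assumed. This paper shows that the unknown parameters themselves supply it. We treat two classes of analytic systems with linearly independent state regressors: strict-feedback systems in which each parameter enters one equation, and accessible multi-input systems with a fully unknown matched weight matrix. Fix any initial state outside a null set determined by the plant structure, and any causal controller that is smooth at the initial instant. Then IE holds on every initial time window for almost every parameter value, without probing, reference richness, or a condition on the gains. The exciting strength has the best order in the window length that a smooth input can give. Outside a parameter set of prescribed measure, it has a lower bound that depends on the controller only through a bound on the input and finitely many of its derivatives. For strict-feedback regressors that involve only the first two states, we also cover every initial state and nonsmooth finite-gain controllers: for almost every parameter value, the excitation matrix of each such regressor is either zero or positive definite. Counterexamples show that the exceptional sets cannot be removed and that shared parameters cannot be admitted in general.
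\end{abstract}

\begin{IEEEkeywords}
Adaptive control, closed-loop identifiability, composite learning, interval excitation, parameter convergence.
\end{IEEEkeywords}

Adaptive laws with data memory can estimate parameters exactly without persistent excitation (PE). Concurrent learning \cite{Chowdhary}, composite learning \cite{PanYu}, and related estimators \cite{Ortega,Patil} need only interval excitation (IE) \cite{Kreisselmeier}, which asks the regressor to have full rank on one time window. The composite learning backstepping control (CLBC) of Shi, Li, Wen, and Pan \cite{Shi} applies this idea to strict-feedback systems. It also allows for partial IE, where only some regressor channels are excited, and assumes that the active channels are linearly independent. These hypotheses concern signals generated by an unknown plant under feedback. They can be monitored online, but the designer would like to know beforehand whether they will hold.

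One way to secure excitation is to supply it from outside. Richness of the reference gives PE for linear plants \cite{Boyd}, and there are corresponding conditions for strict-feedback systems \cite{Lin}. Generic open-loop inputs distinguish all distinguishable states of an analytic system \cite{Sussmann}. In discrete time, noise or random probing makes identification possible in closed loop \cite{Li,Musavi}, and the probing may be allowed to fade \cite{Oveissi}. None of this covers a noise-free loop with a prescribed reference, such as a constant.

Another approach studies a single trajectory of a given closed loop. Almost every autonomous linear system is identifiable from one trajectory \cite{Qiu}. For systems that are linear in the parameters, identifiability means that the regressor is not confined to a subspace \cite{Stanhope}. Wronskian tests are available for rational models with generic inputs, and the Wronskian can be degenerate \cite{Ovchinnikov}. First integrals obstruct identification in the class of all analytic vector fields \cite{Shumaylov}. Closest to the present question, Karafyllis and Krstic \cite{KK} test a parameter observability hypothesis for a given feedback law. With Kontorinaki \cite{KKK}, they observe that in many cases identification can fail only on a null set of initial conditions.

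The available guarantees thus have the following limitations:
\begin{enumerate}
\item Those that cover general controllers need a rich reference, probing, or noise;
\item Those that need no external excitation are confined to linear systems or must be checked for each closed loop;
\item The latter give no bound on the exciting strength that is uniform over controllers.
\end{enumerate}
This paper proves IE from the plant structure alone. The reason is that a controller must know the uncertain term in order to keep the regressor in a subspace, and it learns each new component of that term one derivative too late. The analysis proceeds as follows: first, the derivatives of the closed loop at the initial instant are written as a discrete regression indexed by the order of differentiation; second, the parameter is given an auxiliary Gaussian law; third, each derivative is shown to contain an innovation that feedback cannot cancel; finally, these innovations are shown to keep the regressor Wronskian away from zero. The second step is the Bayesian embedding of Sternby \cite{Sternby} and Kumar \cite{Kumar}, which they applied to noisy discrete-time systems.

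For analytic plants with linearly independent state regressors and stagewise or matched parameters, the contributions are threefold:
\begin{enumerate}
\item From every initial state outside a null set that is independent of the controller, every smoothly starting causal controller yields IE for almost every parameter (Theorem~1);
\item From these initial states, and outside a parameter set of measure $\delta$ in a given ball, the exciting strength is bounded below by a power of $\delta/M$, where $M$ bounds the input and finitely many of its derivatives (Theorem~2);
\item For strict-feedback regressors in the first two states, partial excitation within an equation occurs only for a null set of parameters, from every initial state and under every finite-gain controller (Theorem~3).
\end{enumerate}

\textit{Notation}: $\|\cdot\|$ is the Euclidean norm or its induced norm, $\sigma_{\min}$ is the minimum singular value, and $\Omega_r$ is the closed ball of radius $r$ about the origin. Derivatives at $t=0$ are right derivatives. Analytic means real analytic on the whole space. The terms null and almost every refer to Lebesgue measure.

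\section{Problem Formulation}

Consider the strict-feedback system
\begin{equation}\label{sf}
\left\{\begin{aligned}
\dot x_i&=\bm\varphi_i^T(\bm x_i)\bm\theta_i+x_{i+1},\quad 1\le i<n,\\
\dot x_n&=\bm\varphi_n^T(\bm x)\bm\theta_n+\beta(\bm x)u,\\
y&=x_1,
\end{aligned}\right.
\end{equation}
where $\bm x_i:=[x_1,\dots,x_i]^T$, $\bm x:=\bm x_n$, and $\bm\theta_i\in\mathbb R^{N_i}$ is unknown. This is the class of \cite{Shi,Krstic} with the restriction that each parameter enters only one equation. An equation with $N_i\ge1$ is called a \emph{stage}, and $\bm\theta$ collects all $\bm\theta_i$.

We also consider the multi-input system
\begin{equation}\label{mt}
\dot{\bm x}=\bm f(\bm x)+B(\bm x)\big(u+W^T\bm\varphi_1(\bm x)\big)
\end{equation}
with $\bm x\in\mathbb R^n$, $u\in\mathbb R^m$, and $W\in\mathbb R^{N_1\times m}$. It has one stage, and $\bm\theta$ collects all entries of $W$. In both cases, let $p:=\max_iN_i\ge1$ and fix the initial state $\bm x(0)=\bm x^0$.

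\textit{Assumption 1:} The functions $\bm\varphi_i$, $\beta$, $\bm f$, and $B$ are analytic, and the components of each $\bm\varphi_i$ are linearly independent functions of the state. System \eqref{mt} is accessible: from every state, the set reachable by $\dot{\bm x}=\bm f(\bm x)+B(\bm x)v$ with piecewise constant $v$ has nonempty interior.

Polynomials, trigonometric functions, and Gaussian radial basis functions are allowed. Accessibility holds if $\bm f(\bm x)=A\bm x$ and $(A,B)$ is a constant controllable pair, as in model reference adaptive control.

\textit{Definition 1:} The excitation matrices and the exciting strength are
\[
G_i(\tau):=\int_0^\tau\bm\varphi_i\bm\varphi_i^T\,dt,\qquad
\sigma(\tau):=\min_i\sigma_{\min}(G_i(\tau)),
\]
where $i$ ranges over the stages. IE holds on $[0,\tau]$ if $\sigma(\tau)>0$.

The linear independence in Assumption 1 is clearly necessary for IE. Definition 1 also agrees with IE of the regressors used in backstepping. Let $F:=\operatorname{diag}(\bm\varphi_1,\dots,\bm\varphi_n)$, so that the uncertain term of \eqref{sf} is $F^T\bm\theta$. The regressor $\Phi$ of \cite{Shi} is $F$ times a unit triangular matrix, and its filtered version obeys $\dot\Phi_{\rm s}^T=\Lambda\Phi_{\rm s}^T+\Phi^T$ with $\Phi_{\rm s}(0)=0$. Hence, for constant $\bm\nu$, if one of $F^T\bm\nu$, $\Phi^T\bm\nu$, and $\Phi_{\rm s}^T\bm\nu$ vanishes on $[0,\tau]$, then all three do.

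\textit{Definition 2:} A controller is \emph{smoothly starting} if, for every $\bm\theta$, the closed loop has a solution with $u\in\mathcal C^{p-1}$ on some interval $[0,t_1)$, $t_1>0$, and
\begin{equation}\label{causal}
u^{(k)}(0)=R_k\big(\bm x(0),\dot{\bm x}(0),\dots,\bm x^{(k)}(0)\big)
\end{equation}
for $0\le k\le p-2$, where the Borel maps $R_k$ do not depend on $\bm\theta$.

Condition \eqref{causal} expresses causality. Repeated differentiation shows that it holds for every controller
\begin{equation}\label{ode}
\dot{\bm w}=\bm a(t,\bm x,\bm w),\qquad u=\alpha(t,\bm x,\bm w)
\end{equation}
such that $\bm w(0)$ is independent of $\bm\theta$ and $\bm a,\alpha$ are smooth for $t\ge0$ near the initial point. The reference is part of the dependence on $t$, and later switching is irrelevant. Sample-and-hold controllers are therefore included. So is the CLBC with a smooth reference and initially empty memory, which has the form \eqref{ode} on an initial interval.

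\textit{Definition 3:} A controller has \emph{finite gain} on $[0,T)$ if the following holds whenever the solution for some $\bm\theta$ exists on $[0,\tau]$ with $\tau<T$. There are a neighborhood $\mathcal O$ of $\bm\theta$ and a constant $L$ such that the solutions for all parameters in $\mathcal O$ exist on $[0,\tau]$, their states and measurable inputs are bounded by $L$, and any two of them satisfy
\[
|u'(t)-u''(t)|\le L\max_{s\le t}\|\bm x'(s)-\bm x''(s)\|,\quad t\in[0,\tau].
\]

This covers \eqref{ode} when $\bm a$ and $\alpha$ are locally bounded, measurable in $t$, and locally Lipschitz in $(\bm x,\bm w)$ uniformly on bounded time intervals. Saturations and piecewise linear networks are allowed, as are bounded measurable references, input disturbances, and measurement errors.

We aim to establish IE for these two classes of controllers without further information about the control law.

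\section{Regressor Derivative Analysis}

Fix a stage $i$ and write $\bm\varphi:=\bm\varphi_i$ and $q:=N_i$. For \eqref{sf}, put
\[
v:=\dot x_i,\quad W:=\bm\theta_i,\quad m:=1,
\]
and let $\bm\theta_-$ and $\bm\theta_+$ collect the $\bm\theta_j$ with $j<i$ and $j>i$, respectively. The first $i$ equations form a control-affine system with state $\bm x_i$ and input $v$. This system involves $\bm\theta_-$ but no other parameter. For \eqref{mt}, put $v:=u+W^T\bm\varphi$ and let $\bm\theta_\pm$ be empty.

Define
\[
v_k:=v^{(k)}(0),\qquad \bm c_k:=\frac{d^k}{dt^k}\bm\varphi(\bm x(t))\Big|_{t=0}.
\]
By the chain rule, $\bm c_k$ is a polynomial in $(\bm\theta_-,v_0,\dots,v_{k-1})$ whose coefficients are analytic in $\bm x^0$. The Wronskian
\begin{equation}\label{wr}
\Delta:=\det[\bm c_0,\dots,\bm c_{q-1}]
\end{equation}
is thus a polynomial in $X:=(\bm\theta_-,v_0,\dots,v_{q-2})$. This polynomial does not depend on the controller.

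\textit{Definition 4:} The state $\bm x^0$ is \emph{regular} if, for every stage, $\Delta$ is not the zero polynomial in $X$.

Regularity can be checked offline, since one nonzero evaluation per stage suffices.

\textit{Lemma 1:} Under Assumption 1, the states that are not regular lie in the zero set of a nonzero analytic function. In particular, they form a nowhere dense null set.

\begin{IEEEproof}
Fix a stage and set $\bm\theta_-=0$. The system with input $v$ is accessible, by assumption for \eqref{mt} and because it is an integrator chain for \eqref{sf}.

We first build one exciting trajectory. Suppose that the values of $\bm\varphi$ visited so far are orthogonal to some $\bm\nu\ne0$. The nonzero analytic function $\bm\nu^T\bm\varphi$ does not vanish on any open set, so the trajectory can be continued to a point where it is nonzero. After at most $q$ continuations, the visited values span $\mathbb R^q$. Now approximate the piecewise constant input almost everywhere by uniformly bounded polynomials. The trajectories converge uniformly, so the values still span $\mathbb R^q$ for some polynomial input.

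Along this trajectory, the components of $\bm\varphi$ are linearly independent analytic functions of time. Such functions have a Wronskian that is not identically zero \cite{Bostan}. Hence some coefficient of $\Delta$ is a nonzero analytic function of $\bm x^0$. Take the product of one such coefficient from each stage.
\end{IEEEproof}

\textit{Lemma 2:} Under a smoothly starting controller,
\begin{equation}\label{rec}
v_k=W^T\bm c_k+r_k,\qquad 0\le k\le q-2,
\end{equation}
where $r_k$ is a Borel function of $(\bm\theta_-,\bm\theta_+,v_0,\dots,v_{k-1})$.

\begin{IEEEproof}
We claim that $\bm x(0),\dots,\bm x^{(k)}(0)$ are Borel functions of these variables. For \eqref{mt}, this follows from $\dot{\bm x}=\bm f+Bv$. For \eqref{sf}, use induction on $k$. One has $x_i^{(k+1)}(0)=v_k$. For $l\ne i$, differentiating the $l$th equation $k$ times expresses $x_l^{(k+1)}(0)$ through $\bm\theta_l$ and the derivatives of $\bm x$ and $u$ up to order $k$. By \eqref{causal}, those of $u$ are functions of those of $\bm x$. This proves the claim.

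Differentiating the expression for $v$ now gives \eqref{rec}, with $r_k$ equal to $x_{i+1}^{(k)}(0)$, $(\beta u)^{(k)}(0)$, or $u^{(k)}(0)$. Each is a Borel function of $\bm x(0),\dots,\bm x^{(k)}(0)$.
\end{IEEEproof}

The next lemma converts derivatives into exciting strength. Choose $a_q>0$ such that
\[
\Big\|\sum_{k<q}b_kt^k/k!\Big\|_{L_2(0,1)}\ge2a_q\|\bm b\|,\qquad\forall\bm b\in\mathbb R^q.
\]

\textit{Lemma 3:} Let $\bm\varphi(\bm x(t))$ be of class $\mathcal C^q$ on $[0,h]$, $h\le1$, with $q$th derivative bounded by $K$. If $\sigma_{\min}([\bm c_0,\dots,\bm c_{q-1}])\ge s$ and $Kh\le a_qs$, then
\[
G_i(h)\ge a_q^2s^2h^{2q-1}I.
\]

\begin{IEEEproof}
Let $\|\bm\nu\|=1$. By rescaling time, the Taylor polynomial of degree $q-1$ of $\bm\nu^T\bm\varphi$ has $L_2(0,h)$ norm at least $2a_qsh^{q-1/2}$. The remainder has norm at most $Kh^{q+1/2}\le a_qsh^{q-1/2}$.
\end{IEEEproof}

\section{Gaussian Embedding Analysis}

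Give the entries of $\bm\theta$ independent standard normal laws, and denote the resulting probability by $\mathbb P$. This is only a way of measuring sets of parameters; the plant remains deterministic. By \eqref{rec}, each $v_k$ is a Borel function of $\bm\theta$. Let $\mathcal F_k$ be the $\sigma$-field generated by $(\bm\theta_-,\bm\theta_+,v_0,\dots,v_{k-1})$, and put
\[
d_k:=\operatorname{dist}\big(\bm c_k,\operatorname{span}\{\bm c_0,\dots,\bm c_{k-1}\}\big).
\]
The following fact is the basis of Bayesian embedding \cite{Sternby,Kumar}.

\textit{Lemma 4:} Given $\mathcal F_k$, the entries of $v_k$ are independent Gaussian variables of variance $d_k^2$.

\begin{IEEEproof}
Let $\Pi_k$ be the orthogonal projection onto the orthogonal complement of $\operatorname{span}\{\bm c_0,\dots,\bm c_{k-1}\}$. We show by induction that, given $\mathcal F_k$, the columns of $W$ are independent and Gaussian with covariance $\Pi_k$. This is true for $k=0$.

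Given $\mathcal F_k$, both $\bm c_k$ and $r_k$ are constants. By \eqref{rec}, the entries of $v_k$ are then independent and Gaussian with variance $\bm c_k^T\Pi_k\bm c_k=d_k^2$. If $d_k>0$, conditioning on $v_k$ changes the covariance of each column to
\[
\Pi_k-d_k^{-2}\Pi_k\bm c_k\bm c_k^T\Pi_k=\Pi_{k+1}.
\]
If $d_k=0$, the conditional law is unchanged and $\Pi_{k+1}=\Pi_k$.
\end{IEEEproof}

Thus $r_k$ shifts the conditional mean of $v_k$ but does not reduce its conditional variance. We need a polynomial estimate that is insensitive to such shifts.

\textit{Lemma 5:} Let $\xi_1,\dots,\xi_l$ be real random variables adapted to $\mathcal G_0\subset\dots\subset\mathcal G_l$, and let $0<\rho\le1$. Suppose that, on an event $A_j\in\mathcal G_{j-1}$, the law of $\xi_j$ given $\mathcal G_{j-1}$ has density at most $1/\rho$. Let $Q$ be a nonzero polynomial of degree at most $D$ in each variable. Then there is $c_Q>0$, depending only on $Q$, such that for $0<\varepsilon\le1$,
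\[
\mathbb P\Big(\bigcap_jA_j\cap\big\{|Q(\xi_1,\dots,\xi_l)|<c_Q(\rho\varepsilon)^{lD}\big\}\Big)\le2lD\varepsilon .
\]

\begin{IEEEproof}
For $l=0$, take $c_Q=|Q|$. For $l\ge1$, let $Q_1(\xi_1,\dots,\xi_{l-1})$ be the leading coefficient of $Q$ in $\xi_l$, and condition on $\mathcal G_{l-1}$. Where $Q_1\ne0$, factorization over $\mathbb C$ gives $|Q|\ge|Q_1|(\rho\varepsilon)^D$ unless $\xi_l$ lies within $\rho\varepsilon$ of the real part of one of at most $D$ roots. On $A_l$, this has conditional probability at most $2D\varepsilon$. Apply the induction hypothesis to $Q_1$ and take $c_Q=c_{Q_1}$.
\end{IEEEproof}

\textit{Lemma 6:} Let $\bm x^0$ be regular. There are $c,\kappa>0$, depending only on the known functions of the plant and on $\bm x^0$, such that
\begin{equation}\label{key}
\mathbb P\big(\|X\|\le M,\ |\Delta|<c(\delta/M)^\kappa\big)\le\delta
\end{equation}
for every smoothly starting controller, every $M\ge1$, and every $\delta\in(0,1]$.

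\begin{IEEEproof}
Let $S_k$ be the Gram determinant of $\bm c_0,\dots,\bm c_k$, with $S_{-1}:=1$. Then $S_{q-1}=\Delta^2$ and $S_k=d_k^2S_{k-1}$. Each $S_k$ with $k\le q-1$ is a polynomial in $(\bm\theta_-,v_0,\dots,v_{k-1})$. It is a nonzero polynomial, because it is positive wherever $\Delta\ne0$.

We prove \eqref{key} with $S_k$ in place of $|\Delta|$ by induction on $k$, allowing $c$ and $\kappa$ to depend on $k$. Since $S_0$ is a positive constant, the case $k=0$ is immediate.

Assume the claim for all $j<k$, and apply it with $\delta/(2k)$ in place of $\delta$. On $\{\|X\|\le M\}$, outside an event of probability at most $\delta/2$, one has
\[
c'(\delta/M)^{\kappa'}\le S_j\le c''M^{\kappa''},\qquad j<k,
\]
where the upper bound holds because $S_j$ is a fixed polynomial. On the same set, therefore,
\[
d_j=(S_j/S_{j-1})^{1/2}\ge\rho:=\bar c(\delta/M)^{\bar\kappa},\qquad j<k,
\]
with $\bar c\in(0,1]$. None of these constants depends on the controller, $\delta$, or $M$.

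Apply Lemma 5 to $Q=S_k$, with $\mathcal G_0$ generated by $\bm\theta_+$. Reveal the entries of $\bm\theta_-$ one at a time, and then those of $v_0,\dots,v_{k-1}$. The entries of $\bm\theta_-$ have conditional density at most $1\le1/\rho$. By Lemma 4, the entries of $v_j$ have conditional density at most $1/\rho$ on the event $\{d_j\ge\rho\}\in\mathcal F_j$. Take $D\ge1$ and $\varepsilon=\delta/(4lD)$. The probability that $d_j\ge\rho$ for all $j<k$ while $S_k<c_Q(\rho\varepsilon)^{lD}$ is then at most $\delta/2$. This threshold is at least a constant times a power of $\delta/M$, which completes the induction.
\end{IEEEproof}

\section{Theoretical Guarantees}

\subsection{Interval Excitation Results}

\textit{Theorem 1:} Let \eqref{sf} or \eqref{mt} satisfy Assumption 1, and let $\bm x^0$ be regular. For every smoothly starting controller, the following hold for almost every $\bm\theta$:
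\begin{enumerate}
\item IE holds on every window $[0,\tau]$, $\tau>0$, on which the solution exists;
\item There are $c_1,c_2>0$ such that $c_1\tau^{2p-1}\le\sigma(\tau)\le c_2\tau^{2p-1}$ for all small $\tau$.
\end{enumerate}
An upper bound of this form holds for every $\bm\theta$ and every input of class $\mathcal C^{p-1}$, so no such input gives a better order.

\begin{IEEEproof}
Letting $\delta\to0$ and then $M\to\infty$ in \eqref{key} gives $\mathbb P(\Delta=0)=0$ for each stage. Gaussian and Lebesgue measure have the same null sets, so all the Wronskians are nonzero for almost every $\bm\theta$.

Since $u\in\mathcal C^{p-1}$ near $0$, one has $\bm x\in\mathcal C^p$ there. Lemma 3 gives the lower bound in 2), and 1) follows because $G_i(\tau)$ is nondecreasing. For the upper bound, take a stage with $q=p$ and a unit vector $\bm\nu$ orthogonal to $\bm c_0,\dots,\bm c_{p-2}$. Then $\bm\nu^T\bm\varphi=O(t^{p-1})$, so $\bm\nu^TG_i(\tau)\bm\nu=O(\tau^{2p-1})$.
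\end{IEEEproof}

The exceptional parameters depend on the controller and on $\bm x^0$. The next result bounds the measure of the weakly exciting parameters uniformly over all controllers.

\textit{Theorem 2:} Let \eqref{sf} or \eqref{mt} satisfy Assumption 1, let $\bm x^0$ be regular, and let $r>0$. There are $c,\kappa>0$, depending only on the known functions of the plant, $\bm x^0$, and $r$, with the following property. For every smoothly starting controller, $M\ge1$, and $\delta\in(0,1]$, there is a set $\mathcal B\subset\Omega_r$ of measure at most $\delta$ such that
\begin{equation}\label{level}
\sigma(\tau)\ge c\,(\delta/M)^\kappa\,\tau^{2p-1}
\end{equation}
whenever $\bm\theta\in\Omega_r\setminus\mathcal B$, $0<\tau\le1$, and the solution exists on $[0,\tau]$ with $u\in\mathcal C^{p-1}$ and $\|u^{(k)}\|\le M$ there for $0\le k<p$.

\begin{IEEEproof}
All constants below have only the stated dependence. Consider $\bm\theta\in\Omega_r$ for which the input bound holds. While $\|\bm x-\bm x^0\|\le1$, one has $\|\dot{\bm x}\|\le K_0M$ for some $K_0\ge1$. Thus $\bm x$ stays in this ball for $t\le\tau/(K_0M)$.

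On that interval, repeated differentiation of the plant bounds $\|\bm x^{(k)}\|$ by a constant times $M^k$ for $k\le p$. Hence $\|X\|$ and the derivatives of $\bm\varphi(\bm x(t))$ up to order $p$ are bounded by $M':=K_1M^p$ for every stage, with $K_1\ge1$.

Let $\mathcal B$ be the part of $\Omega_r$ that lies, for some stage, in the event of \eqref{key} with $(M,\delta)$ replaced by $(M',\delta/K_2)$. The Gaussian density is bounded below on $\Omega_r$, so $\mathcal B$ has measure at most $\delta$ for a large enough $K_2$. Outside $\mathcal B$, the matrix $C:=[\bm c_0,\dots,\bm c_{q-1}]$ satisfies
\[
\sigma_{\min}(C)\ge|\Delta|/\|C\|^{q-1}\ge s:=c'(\delta/M)^{\kappa'}.
\]
Apply Lemma 3 with $K=M'$ and
\[
h:=\tau\min\{1/(K_0M),\ a_qs/M'\}.
\]
Since $G_i(\tau)\ge G_i(h)$ and $\tau^{2q-1}\ge\tau^{2p-1}$, this gives \eqref{level}.
\end{IEEEproof}

\textit{Remark 1:} A negative power of $M$ is unavoidable in \eqref{level}. Take $\dot x=u+\theta_1+\theta_2x$ with the regular state $x^0=0$ and $u=-Kx$. For $\bm\theta\in\Omega_r$ and large $K$, one has $|x|=O(1/K)$, $|u|=O(1)$, and $|\dot u|=O(K)$. One may take $M$ proportional to $K$, and $\sigma(1)\le\int_0^1x^2dt=O(M^{-2})$. High-gain feedback can therefore weaken excitation, but by Theorem 2 only polynomially in $M$. We do not claim that the exponent $\kappa$ from the proof is sharp.

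\textit{Remark 2:} In \eqref{mt}, the designer can supply the genericity. Let $u=u_0-\hat W^T\bm\varphi_1$, where $u_0$ and $\dot{\hat W}$ are outputs of a smooth system \eqref{ode} that does not involve $\hat W$. The classical gradient law is an example. The closed loop is then that of the plant with weight $W-\hat W(0)$ under the smoothly starting control $u_0-(\hat W-\hat W(0))^T\bm\varphi_1$. From a regular state, IE therefore holds for \emph{every} $W$ and almost every $\hat W(0)$.

\subsection{Nonsmooth Control Results}

Theorem 1 does not cover rough signals, or a start from rest at which a regressor vanishes. The following result covers both for regressors in two states. Its hypothesis on $\bm\varphi_i$ is automatic for $i\le2$.

\textit{Theorem 3:} Let \eqref{sf} satisfy Assumption 1, and let $i$ be a stage whose regressor depends only on $(x_1,x_2)$. Take any initial state and any controller with finite gain on $[0,T)$. For almost every $\bm\theta$, the matrix $G_i(\tau)$ is either zero or positive definite for each $\tau<T$ in the interval of existence.

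\begin{IEEEproof}
Write $\bm\vartheta:=\bm\theta_i$ and $\bm\varphi:=\bm\varphi_i$. If $0<\operatorname{rank}G_i(\tau)<N_i$, the same holds for a slightly smaller rational $\tau$. It therefore suffices to fix $\tau$ and work in one of countably many bounded open boxes $\mathcal O$ from Definition 3. On $\mathcal O$, Gronwall's inequality shows that $\bm x$, and hence $G_i(\tau)$, is Lipschitz in $\bm\theta$. By Fubini's theorem, we may fix all $\bm\theta_j$ with $j\ne i$. Suppose that the set $\mathcal B$ of $\bm\vartheta$ with $0<\operatorname{rank}G_i(\tau)<N_i$ is not null. Below, $K$ denotes varying constants.

\textit{Step 1: A common starting time.} Let $\bm\xi$ be the difference between the states for $\bm\vartheta+\bm\eta$ and $\bm\vartheta$. Put $g_{\bm\eta}(t):=\bm\varphi^T(\bm x(t))\bm\eta$ along the latter solution, and let $\bm1_i$ be the $i$th unit vector. Subtracting the equations gives
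\begin{equation}\label{var}
\Big\|\bm\xi(t)-\bm1_i\!\int_0^t\!g_{\bm\eta}\,ds\Big\|
\le K\!\int_0^t\max_{s'\le s}\|\bm\xi(s')\|\,ds,
\end{equation}
and Gronwall's inequality gives
\begin{equation}\label{vol}
\|\bm\xi(t)\|\le K\int_0^t|g_{\bm\eta}(s)|\,ds .
\end{equation}
By \eqref{vol}, the time $t_0:=\inf\{t:\bm\varphi(\bm x(t))\ne0\}<\tau$ and the solution on $[0,t_0]$ do not depend on $\bm\vartheta$. Put $\bm\varphi^0:=\bm\varphi(\bm x(t_0))$.

For $j<i$, the derivative $y^{(j)}$ equals $x_{j+1}$ plus an analytic function of $\bm x_j$ that does not involve $\bm\vartheta$. Thus $(y,\dots,y^{(i-1)})$ are analytic coordinates equivalent to $\bm x_i$. By \eqref{var}, changing $\bm\vartheta$ by $\bm\eta$ changes $y^{(i-1)}(t)$ by $(t-t_0)\bm\eta^T\bm\varphi^0+o(t-t_0)$ as $t\downarrow t_0$. If $\bm\varphi^0\ne0$, the parameters for which
\begin{equation}\label{flat}
y^{(i-1)}(t)-y^{(i-1)}(t_0)=o(t-t_0)
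\end{equation}
therefore lie in one hyperplane. In this case, remove them from $\mathcal B$.

For the remaining $\bm\vartheta\in\mathcal B$, the output is nonconstant on every interval $[t_0,t_0+\varepsilon]$. Indeed, a constant output implies \eqref{flat}, and it contradicts the definition of $t_0$ if $\bm\varphi^0=0$. If $i=1$, then $y$ sweeps an interval and Assumption 1 gives $G_1(\tau)>0$, a contradiction. Now let $i\ge2$, and regard $\bm\varphi$ as an analytic function of $\bm z:=(y,\dot y)$. Its components remain linearly independent.

\textit{Step 2: The form of a relation.} Let $H\not\equiv0$ be analytic, with $H(\bm z(t))=0$ on a right neighborhood of $t_0$. By Puiseux's theorem \cite{Krantz}, the zero set of $H$ in a small punctured neighborhood of $\bm z(t_0)$ consists of finitely many disjoint half-branches. Each has a parameterization that is analytic at the endpoint $\bm z(t_0)$. An analytic function therefore either vanishes on a half-branch or has no zero on it near that endpoint. Shrink the neighborhood so that this applies to the coordinate $\dot y$.

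After leaving $\bm z(t_0)$, the trajectory follows one half-branch. On it, $\dot y$ cannot vanish identically, since $\bm z$ would then be constant. Thus $y$ is strictly monotone, and the trajectory cannot return to $\bm z(t_0)$ within the neighborhood. By Step 1 it leaves at once, so it lies on a single half-branch for all $t>t_0$ near $t_0$.

Not all derivatives $\partial_2^jH$ vanish on this half-branch. Otherwise $H$ would vanish on the vertical lines over an interval of values of $y$, and hence identically. There is therefore $k\ge0$ such that $\hat H:=\partial_2^kH$ satisfies
\begin{equation}\label{branch}
\hat H(\bm z(t))=0,\quad\partial_2\hat H(\bm z(t))\ne0,\quad\dot y(t)\ne0
\end{equation}
on some interval $(t_0,\tau']$.

\textit{Step 3: A Lipschitz family of relations.} For $\bm\vartheta\in\mathcal B$, the kernels of $G_i(t)$ are nested, so they are constant for $t>t_0$ near $t_0$. Choose a nonempty index set $\mathcal I$ whose channels form a basis of the span of all channels on these short windows, and choose $b\notin\mathcal I$. There is a unique $\bm\nu$ supported on $\mathcal I\cup\{b\}$, with $\nu_b=1$, such that $\bm\nu^T\bm\varphi(\bm z(t))=0$ there. Apply Step 2 to $H=\bm\nu^T\bm\varphi$, with $\tau'$ rational and close to $t_0$.

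There are only countably many choices of $(\mathcal I,b,k,\tau')$. Replacing $\mathcal B$ by a subset that is not null, we may assume that they are the same throughout $\mathcal B$. With $G:=G_i(\tau')$, the formula
\[
\bm\nu_{\mathcal I}=-G_{\mathcal I\mathcal I}^{-1}G_{\mathcal Ib}
\]
extends $\bm\nu$ to a locally Lipschitz function on an open set containing $\mathcal B$.

A locally Lipschitz function is differentiable almost everywhere, and its gradient vanishes almost everywhere on its zero set \cite{Evans}. We can thus choose $\bm\vartheta\in\mathcal B$ such that, for all rational $t\in(t_0,\tau']$, both $\bm\nu$ and $\bm x(t)$ are differentiable at $\bm\vartheta$ and
\begin{equation}\label{grad}
\nabla_{\bm\vartheta}\big[\bm\nu^T(\partial_2^j\bm\varphi)(\bm z(t))\big]=0,\qquad j\in\{0,k\}.
\end{equation}

The difference quotients of $\bm x$ in a direction $\bm\eta$ are uniformly Lipschitz in $t$, so they converge uniformly on $[0,\tau']$. From now on, $\bm\xi$ denotes their limit. It is linear in $\bm\eta$ and still satisfies \eqref{var} and \eqref{vol}. With $\zeta:=\xi_1$, the variation of $y^{(j)}$ is $\zeta^{(j)}$ for $j<i$.

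\textit{Step 4: A direction that fixes the relation.} For $\bm\eta$ supported on $\mathcal I$, let $A\bm\eta$ be the derivative of $\bm\nu$ in the direction $\bm\eta$. It is also supported on $\mathcal I$. From \eqref{grad} with $j=0$, continuity in $t$, and \eqref{vol},
\[
|g_{A\bm\eta}(t)|=|\zeta\,\partial_1H+\dot\zeta\,\partial_2H|\le K\int_{t_0}^t|g_{\bm\eta}(s)|\,ds .
\]
Iteration gives $\max|g_{A^l\bm\eta}|\le\frac{(K\tau')^l}{l!}\max|g_{\bm\eta}|$, with maxima over $[t_0,\tau']$. By the choice of $\mathcal I$, the map $\bm\eta\mapsto\max|g_{\bm\eta}|$ is a norm. Hence $A$ has spectral radius zero, and $A\bm\eta=0$ for some $\bm\eta\ne0$.

For this direction, \eqref{grad} with $j=k$ gives $\zeta\,\partial_1\hat H+\dot\zeta\,\partial_2\hat H=0$. Differentiating \eqref{branch} in time shows that $\dot y$ solves the same scalar linear equation almost everywhere. Since $\partial_2\hat H\ne0$ and $\dot y\ne0$, it follows that
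\[
\zeta=\lambda\dot y\quad\text{on }(t_0,\tau']
\]
for some constant $\lambda$.

\textit{Step 5: Contradiction.} If $\lambda=0$, then $\zeta=0$ and hence $\xi_i=0$. The two vectors on the left of \eqref{var} are then orthogonal, so the norm of each is bounded by the right side. Gronwall's inequality gives $\bm\xi=0$, and then $g_{\bm\eta}=0$. This contradicts $\bm\eta\ne0$.

If $\lambda\ne0$ and $\bm\varphi^0=0$, then $\dot{\bm z}=(\zeta,\dot\zeta)/\lambda$ and \eqref{vol} give
\[
\|\dot{\bm z}(t)\|\le K\int_{t_0}^t\|\bm z(s)-\bm z(t_0)\|\,ds .
\]
Hence $\bm z$ is constant, contrary to Step 1.

If $\lambda\ne0$ and $\bm\varphi^0\ne0$, then $y^{(i)}=\zeta^{(i-1)}/\lambda=O(t-t_0)$ by \eqref{vol}. This implies \eqref{flat}, which was excluded. Therefore $\mathcal B$ is null.
\end{IEEEproof}

\subsection{Parameter Convergence Results}

Theorem 1 supplies the IE hypothesis of any smoothly starting learning scheme that accepts every positive exciting strength. We record one closed-loop consequence, obtained from standard components.

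Suppose that $\beta$ has no zeros, and that the reference $y_{\rm r}$ is smooth and bounded together with its first $n$ derivatives. Modular backstepping with nonlinear damping \cite[Ch.~5]{Krstic} gives a smooth law $u=\alpha(t,\bm x,\hat{\bm\theta})$ and an error vector $\bm e$, with $e_1=y-y_{\rm r}$, such that
\begin{equation}\label{iss}
\frac{d}{dt}\|\bm e\|^2\le-k_0\|\bm e\|^2+k_1\big(\|\tilde{\bm\theta}\|^2+\|\dot{\hat{\bm\theta}}\|^2\big).
\end{equation}
Here $k_0,k_1>0$ and $\tilde{\bm\theta}:=\bm\theta-\hat{\bm\theta}$. Moreover, $\bm x$ and $u$ are bounded whenever $\bm e$ and $\hat{\bm\theta}$ are.

Put $\Xi(t):=\int_0^tF\,ds$ and
\[
\bm\chi(t):=\bm x(t)-\bm x^0-\int_0^t[x_2,\dots,x_n,\beta u]^Tds,
\]
so that $\bm\chi=\Xi^T\bm\theta$. For $\gamma,\tau_{\rm d}>0$, use the memory-based law
\begin{equation}\label{law}
\dot{\hat{\bm\theta}}(t)=\gamma\int_0^{\min\{t,\tau_{\rm d}\}}
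\frac{\Xi(s)\big(\bm\chi(s)-\Xi^T(s)\hat{\bm\theta}(t)\big)}{1+\operatorname{tr}(\Xi(s)\Xi^T(s))}\,ds .
\end{equation}

\textit{Corollary 1:} Let \eqref{sf} satisfy Assumption 1, with $\beta$ and $y_{\rm r}$ as above. The reference may be constant. Take any regular $\bm x^0$ and any $\hat{\bm\theta}(0)$. Under this controller, $\bm x$, $u$, and $\hat{\bm\theta}$ are bounded on $[0,\infty)$ for every $\bm\theta$. For almost every $\bm\theta$, both $\bm e$ and $\tilde{\bm\theta}$ converge to zero exponentially, at a rate that depends on the trajectory.

\begin{IEEEproof}
Law \eqref{law} gives $\dot{\tilde{\bm\theta}}=-\gamma\Psi(t)\tilde{\bm\theta}$, where $\Psi$ is the normalized integral of $\Xi\Xi^T$ and $0\le\Psi\le\tau_{\rm d}I$. Thus $\|\tilde{\bm\theta}\|$ is nonincreasing and $\|\dot{\hat{\bm\theta}}\|\le\gamma\tau_{\rm d}\|\tilde{\bm\theta}\|$. Boundedness and global existence follow from \eqref{iss}.

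On $[0,\tau_{\rm d})$, the controller is a smooth system \eqref{ode}, so Theorem 1 applies. If $\Psi(\tau_{\rm d})\bm\nu=0$, then $\Xi^T\bm\nu$ and its derivative $F^T\bm\nu$ vanish on $[0,\tau_{\rm d}]$, and IE gives $\bm\nu=0$. Hence $\Psi(t)=\Psi(\tau_{\rm d})>0$ for $t\ge\tau_{\rm d}$. It follows that $\tilde{\bm\theta}$ and $\dot{\hat{\bm\theta}}$ decay exponentially, and so does $\bm e$ by \eqref{iss}.
\end{IEEEproof}

\section{Example Studies}

This section applies the results to the plant simulated in \cite{Shi} and then shows why their restrictions are needed.

\textit{Case 1: The mass-spring-damper model.} In \cite{Shi}, $n=3$ and the only regressor is $\bm\varphi_2=-[x_2,x_1,x_2^3]^T$. Evaluating \eqref{wr} gives, up to sign,
\[
\Delta=6x_1x_2v_0^3-4x_2^3v_0^2-2x_2^4v_1 .
\]
The regular states are exactly those with $x_2\ne0$.

Both simulations in \cite{Shi} start with $x_2=0$, so we apply Theorem 3 on an initial interval, before the first memory update. In the tracking study, $\bm\varphi_2(\bm x^0)\ne0$. The noise-free regulation study starts at rest with zero tracking error. If its regressor vanished on an initial interval, the error would obey $\dot{\bm e}=\Lambda\bm e$ and stay zero, although $y\equiv0$ and $y_{\rm r}\not\equiv0$ there. In both settings, therefore, full IE holds on every initial window for almost every $\bm\theta$. For these parameters, a partial IE phase means that the exciting strength is positive but below the detection threshold.

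\textit{Case 2: Exceptional parameters exist.} Consider
\[
\ddot y=u+\theta_1(\dot y+2y)^2+\theta_2(\dot y+y),\qquad u=-3\dot y-2y .
\]
For $\bm\theta=0$, both channels are multiples of $e^{-2t}$ from every initial state, so IE fails. Hence ``almost every $\bm\theta$'' cannot be replaced by ``every $\bm\theta$'' in Theorem 1 or Theorem 3.

\textit{Case 3: Exceptional initial states exist.} Let $y=t^3+ct^6$. The three polynomials $y,\dot y,\ddot y$ in the two variables $(t,c)$ are algebraically dependent, so $H(y,\dot y,\ddot y)\equiv0$ for some nonzero polynomial $H$. The functions $H$ and $y$ are linearly independent, since only $H$ vanishes on this family. Consider
\[
\dddot y=u+\theta_1H(y,\dot y,\ddot y)+\theta_2y,\qquad\bm x^0=0,
\]
under the feedback
\[
u=6-\tfrac{2}{15}\min\big\{(\ddot y-6t)^2/t^2,\ t^2\big\},\qquad u(0)=6 .
\]
This feedback is globally Lipschitz in the state, with constant $4/15$.

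With $c=\theta_2/120$, substitution shows that the solution is $y=t^3+ct^6$ and $u=6-120c^2t^6$ as long as $|\theta_2|t^2\le4$. The controller thus has finite gain and is smoothly starting. Nevertheless, $G_3(1)$ has rank one whenever $|\theta_2|\le4$. Regularity cannot be dropped from Theorem 1, even for a trajectory that moves, and Theorem 3 does not extend to regressors in three states.

\textit{Case 4: Shared parameters can prevent IE.} Let $\bm\psi(x_1,x_2)$ list the $28$ monomials of degree at most six, and consider
\begin{align*}
\dot x_1&=x_2,\qquad\dot x_2=x_3,\qquad\dot x_3=x_4+\bm\psi^T\bm\theta,\\
\dot x_4&=u-(x_2\partial_1\bm\psi+x_3\partial_2\bm\psi+10\bm\psi)^T\bm\theta,\\
u&=-24x_1-50x_2-35x_3-10x_4 .
\end{align*}
For every $\bm\theta$, the output solves the linear equation with characteristic roots $-1,-2,-3,-4$. The $28$ components of $\bm\psi$ are then polynomials in $e^{-t}$ of degree at most $24$, so $\bm\nu^T\bm\psi\equiv0$ along the trajectory for some $\bm\nu\ne0$. The regressor of the last equation is $-(d/dt+10)\bm\psi$, and $\bm\nu$ annihilates it too. IE fails for all parameters and all initial states, although the monomials are linearly independent.

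\section{Conclusions}

For analytic systems with linearly independent state regressors and stagewise or matched uncertainties, IE follows from the plant structure. From every regular state, each smoothly starting controller produces it for almost every parameter, with a quantitative bound that is uniform over controllers. For strict-feedback regressors in the first two states, partial excitation within an equation is exceptional from every initial state and under every finite-gain controller.

The guaranteed strength may be very small and need not exceed a preset threshold. The results also do not cover regressors that contain the input. Two questions remain open: whether Theorem 1 holds for nonsmooth finite-gain controllers when a regressor involves three or more states, and exactly which patterns of parameter sharing preserve it.

\end{document}
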